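\documentclass[reqno, letterpaper]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{asm}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asynchrony Can Destroy the Linear Rate of Bregman Proximal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bregman proximal-gradient method converges linearly when the loss is $L$-smooth and $\mu$-strongly convex relative to a kernel. We ask whether the delay-tolerant version of Chraibi, Iutzeler, Malick and Rogozin keeps this rate when the $M$ local losses are convex and relatively $L$-smooth, and only their average is assumed relatively $\mu$-strongly convex. In Euclidean geometry, it does. For the Boltzmann--Shannon entropy in dimension two, we show that it does not: if $\mu<(1-1/M)L$, then on every schedule the worst-case error of the best iterate is that of the merely convex case, up to a factor independent of the number of iterations. If the answering workers are drawn independently and uniformly, a linear rate returns, but reducing the expected Bregman distance by a fixed, large enough factor takes $\exp((1-q+q\log q)M+o(M))$ iterations in the worst case, where $q=\mu/L$. We also show that methods with fixed coefficients guarantee a linear decrease of this distance only by having many workers evaluate the same points. Finally, with kernels built for the purpose, we give problems on which the synchronous method converges linearly, while the asynchronous one attains only the polynomial rate given by the Legendre exponent.
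\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context: linear rates, delays, and Bregman geometry}
Consider $M\ge2$ workers and a central machine that jointly solve
\begin{equation}\label{eq:pb}\tag{$\mathcal P$}
\min_{x\in\X}~F(x):=f(x)+g(x),\qquad f:=\frac1M\sum_{i=1}^M f_i ,
\end{equation}
where worker $i$ holds the convex loss $f_i$. When the gradients are not Lipschitz continuous, one can often find a convex kernel $h$ such that each $Lh-f_i$ is convex, and run the Bregman proximal-gradient method \cite{BBT} with a stepsize $\gamma\le1/L$. If $f-\mu h$ is also convex, each iteration multiplies the Bregman distance to the solution by at most $1-\gamma\mu$; see \cite{LFN}. It is natural to put this last condition on the average $f$ only, since a worker with few samples has a loss that is flat in many directions.

Each such iteration waits for all the workers. Chraibi, Iutzeler, Malick and Rogozin \cite{CIMR} removed the waiting: the central machine updates its point after every answer, and returns the new point to the worker that answered. They proved convergence to the minimizer, when it is unique, with unbounded delays and a stepsize independent of the delays. They gave no rate, and suggested in their conclusion that the Legendre exponent of \cite{AIMM} could provide a local one for strongly convex problems.

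In Euclidean geometry, linear rates survive delays, whether these are arbitrary \cite{MIM} or random \cite{GW}, and strong convexity of the sum is enough \cite{VGO}. For Bregman methods that aggregate old gradients, the linear rates we know of require more from the kernel. The extra condition is a divergence comparable to the squared Euclidean distance in \cite{AFJ}, an additional inequality on the divergence in \cite{ZDGP}, local smoothness on the whole space in \cite{LTAP}, and a ``gain function'' in \cite{DEH}. The lower bounds of \cite{DTAB} and, for the entropy, of \cite{AO} do not tell whether such conditions are needed to match the synchronous rate. They rule out acceleration for a single convex function, and so apply equally to synchronous methods.

\subsection{Limits of the asynchronous Bregman proximal-gradient method}
We show that, without a condition on the kernel, the synchronous rate is lost. Throughout, strong convexity is assumed of the average loss only, and the first iteration of the algorithm is synchronous.

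Our first examples use the Boltzmann--Shannon entropy, the kernel of the experiments of \cite{CIMR}, in dimension two. Suppose that $\mu<(1-1/M)L$. For any schedule, stepsize $\gamma\le 1/L$ and horizon, we build a problem on which the sublinear bound of the merely convex case is attained, up to a factor arbitrarily close to $(1-\gamma\mu)^2$ (Theorem~\ref{th:entropy}). Two workers answering in turn are enough. The threshold is sharp, since a linear rate holds when $\mu>(1-1/M)L$.

The failure does not require an adversarial schedule. When the answering workers are independent and uniform, we determine the worst-case number of iterations needed to reduce the expected Bregman distance by a fixed, large enough factor. With $q=\mu/L$, it is
\[
\exp\big((1-q+q\log q)M+o(M)\big)
\]
(Theorem~\ref{th:random}), whereas the synchronous method needs $O(M)$ gradients. The exponent comes from the birthday problem: progress is guaranteed only when about $(1-q)M$ consecutive answers come from different workers.

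The same number $(1-q)M$ governs all methods that combine gradients with fixed coefficients, including the Bregman version of the proximal incremental aggregated gradient method (PIAG). The contraction that such a method can guarantee is limited by the number of points at which at least $(1-q)M$ workers compute a gradient (Theorem~\ref{th:quorum}).

These are worst-case statements, in which the problem depends on the horizon. Our last result concerns the asymptotic behavior on one problem. The local rate suggested in \cite{CIMR} does hold: it is $O(m^{1-1/\beta})$ after $m$ epochs, for a Legendre exponent $\beta$ (Proposition~\ref{prop:upper}). For each $\beta\in(0,1/2)$ and each schedule in which all workers keep answering, we build a kernel and a problem on which this rate is attained infinitely often, although the synchronous method converges linearly (Theorem~\ref{th:local}).

Section~\ref{sec:recalls} recalls the algorithm and its upper bounds. Section~\ref{sec:construction} presents the construction, and Section~\ref{sec:analysis} proves the four theorems. Section~\ref{sec:illustration} works out a simple instance.

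\section{Notation and recalls on the asynchronous Bregman method}\label{sec:recalls}

\subsection{Assumptions and algorithm}
We write $D_u(x,y)=u(x)-u(y)-\langle\nabla u(y),x-y\rangle$ for a function $u$ differentiable at $y$. The first assumption gathers Assumptions 1--3 of \cite{CIMR}.

\begin{asm}[Relative smoothness]\label{asm:smooth}
The kernel $h$ is lower semi-continuous (lsc), convex and of Legendre type, with closed domain $\X\subset\R^n$. The function $g$ is proper, lsc and convex, with $\dom g\cap\interior\X\ne\emptyset$. Each $f_i\colon\X\to\R$ is lsc, convex and differentiable on $\interior\X$, and $Lh-f_i$ is convex on $\interior\X$. The set of minimizers of $F$ is non-empty and compact.
\end{asm}

\begin{asm}[Relative strong convexity of the average]\label{asm:strong}
The function $f-\mu h$ is convex on $\interior\X$, where $0<\mu<L$.
\end{asm}

A \emph{problem} consists of functions satisfying both assumptions and of a starting point $x^0\in\interior\X$. The stepsize always satisfies $0<\gamma\le1/L$.

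Along a segment from a boundary point of $\X$ to an interior point, $h$ has initial slope $-\infty$ \cite[Lem.~26.2]{Roc}. Since $F-\mu h$ is convex on such a segment, the minimizers of $F$ are interior. By strict convexity there is only one, denoted by $x^\star$, and we set $F^\star=F(x^\star)$. The optimality condition gives
\begin{equation}\label{eq:growth}
F(x)-F^\star\ge\mu D_h(x,x^\star)\qquad\text{for all }x\in\interior\X .
\end{equation}

The analysis of \cite{CIMR} uses one gradient from each worker at every iteration. To have these from the start, we make the first iteration synchronous: all workers evaluate $x^0$, and all receive $x^1$. After that, a \emph{schedule} $(i_k)_{k\ge2}$ lists the answering workers. Let $a_i^k$ be the index of the last point sent to worker $i$, and $b_i^k$ the index of the point at which its last answer was computed. Thus $(a_i^1,b_i^1)=(1,0)$ and, for $k\ge2$,
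\[
(a_i^k,b_i^k)=(k,a_i^{k-1})\quad\text{if }i=i_k,\qquad (a_i^k,b_i^k)=(a_i^{k-1},b_i^{k-1})\quad\text{otherwise}.
\]
These indices are written $k-d_i^k$ and $k-D_i^k$ in \cite{CIMR}. The algorithm is
\begin{equation}\label{eq:algo}
x^k=\argmin_{x\in\X}\Big\{\gamma g(x)+h(x)-\Big\langle x,\frac1M\sum_{i=1}^M\big(\nabla h-\gamma\nabla f_i\big)(x^{b_i^k})\Big\rangle\Big\}.
\end{equation}
The minimizer exists, is unique, and lies in $\interior\X$ \cite[Lem.~1]{CIMR}. We call the $i$-th term of the sum the \emph{contribution} of worker $i$, and we set
\[
\delta_k:=D_h(x^\star,x^k).
\]

We measure time in two ways. The epochs of \cite{MIM,CIMR} start at $k_0=0$ and $k_m=\min\{k\ge1: b_i^k\ge k_{m-1}\text{ for all }i\}$, and $m(k)$ denotes the epoch containing $k$. A finer measure is
\[
S_0=0,\qquad S_k=1+\frac1M\sum_{i=1}^M S_{b_i^k}.
\]
For $k\ge2$ and $i=i_k$, we have $S_k-S_{k-1}=(S_{a_i^{k-1}}-S_{b_i^{k-1}})/M$. By induction, $(S_k)$ is therefore strictly increasing. Moreover,
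\begin{equation}\label{eq:clock}
m(k)\le S_k\le\min\{k,\,M\,m(k)\}.
\end{equation}
The bounds $m(k)\le S_k\le k$ follow directly by induction. For the last one, if $k_m\le k<k_{m+1}$ with $m\ge1$, then some $b_i^k$ is less than $k_m$. Hence $S_k\le1+\frac1MS_{k_m-1}+\frac{M-1}{M}S_k$, that is, $S_k\le M+S_{k_m-1}$.

\subsection{Contraction with and without a common point}
Set $\Delta_i:=D_h-\gamma D_{f_i}$, so that $0\le\Delta_i\le D_h$. The first inequality below is a variant of \cite[Lem.~2]{CIMR} that keeps the curvature of the $f_i$.

\begin{lemma}[Contraction]\label{lem:contraction}
For every $k\ge1$,
\begin{equation}\label{eq:contraction}
\delta_k+\gamma\big(F(x^k)-F^\star\big)\le\frac1M\sum_{i=1}^M\Delta_i(x^\star,x^{b_i^k}).
\end{equation}
For every set $W$ of $r\ge1$ workers and every $y\in\interior\X$,
\begin{equation}\label{eq:quorum}
\frac1r\sum_{i\in W}\Delta_i(x^\star,y)\le(1-\gamma\mu_r)D_h(x^\star,y),\qquad\text{where }\mu_r:=L-\frac Mr(L-\mu).
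\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, the objective in \eqref{eq:algo} is $\Psi=\gamma F+\frac1M\sum_i\Delta_i(\cdot,x^{b_i^k})$. The function $\Psi-h$ is convex and has the subgradient $-\nabla h(x^k)$ at $x^k$. Hence $\Psi(x^\star)\ge\Psi(x^k)+\delta_k\ge\gamma F(x^k)+\delta_k$, which is \eqref{eq:contraction}. For \eqref{eq:quorum}, write $\sum_{i\in W}D_{f_i}=MD_f-\sum_{i\notin W}D_{f_i}\ge(M\mu-(M-r)L)D_h$.
\end{proof}

The synchronous method corresponds to $b_i^k=k-1$ for all $i$. Taking $r=M$ then gives its rate $(1-\gamma\mu)^k$. With delays, the points $x^{b_i^k}$ differ, and we are left with the following bounds.

\begin{proposition}[Upper bounds]\label{prop:upper}
For every problem and every schedule, $\delta_k\le\delta_0$ and the following hold.
\begin{enumerate}[i.]
\item We have $\min_{1\le k\le K}F(x^k)-F^\star\le\delta_0/(\gamma S_K)$.
\item If $h=\frac12\|\cdot\|^2$, then $\delta_k\le(1+\gamma\mu)^{-m(k)}\delta_0$. If $\mu>(1-1/M)L$, then $\mu_1>0$ and $\delta_k\le(1-\gamma\mu_1)^{m(k)}\delta_0$.
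\item Suppose that $F(x)-F^\star\ge c\|x-x^\star\|^2$ and $D_h(x^\star,x)\le C\|x-x^\star\|^{2-2\beta}$ near $x^\star$, with $c,C>0$. If $\beta\in(0,1)$, then $\delta_k=O(m(k)^{1-1/\beta})$. If $\beta=0$, then $\delta_k$ decays geometrically in $m(k)$, at a rate depending on the problem.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e\ge0$ be the left-hand side in (i). By \eqref{eq:contraction} and induction, $0\le\delta_k\le\delta_0-\gamma eS_k$ for $k\le K$. This gives $\delta_k\le\delta_0$ and (i).

Let $\bar\delta_m=\sup_{k\ge k_m}\delta_k$. For $k\ge k_m$, \eqref{eq:contraction} gives $\delta_k+\gamma(F(x^k)-F^\star)\le\bar\delta_{m-1}$. The first claim of (ii) follows from \eqref{eq:growth}. The second follows in the same way from \eqref{eq:quorum} with $r=1$.

For (iii), let $p=1/(1-\beta)$. There is $c'>0$ such that $\gamma(F(x^k)-F^\star)\ge c'\delta_k^p$ for all $k\ge1$. Near $x^\star$ this is the hypothesis; elsewhere, $F-F^\star$ is bounded away from zero and $\delta_k\le\delta_0$. Thus $\bar\delta_m+c'\bar\delta_m^p\le\bar\delta_{m-1}$, which settles the case $p=1$. If $p>1$ and $\bar\delta_m>0$, the bound $\bar\delta_m\le\delta_0$ gives
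$\bar\delta_{m-1}^{1-p}\le\bar\delta_m^{1-p}(1+c'\bar\delta_m^{p-1})^{1-p}\le\bar\delta_m^{1-p}-c''$ for a constant $c''>0$. Summing over $m$ concludes the proof.
\end{proof}

Items (i) and (iii) only use the inequality of \cite[Lem.~2]{CIMR}, and $\mu$ plays no role in them. The smallest admissible $\beta$ in (iii) is the Legendre exponent of \cite{AIMM}, whose argument we have followed. We will see that relative strong convexity does not improve the order of either bound.

\section{Problems that recognize the iterates}\label{sec:construction}

From $k=2$ on, the point $x^k$ is sent to a single worker. Assumption~\ref{asm:strong} requires some workers to have curvature between $x^k$ and $x^\star$, but they may be the other $M-1$. We exploit this with two coordinates $x=(t,z)$. The coordinate $t$ carries almost all of the distance to the solution. The coordinate $z$ identifies the iterate, and switches off the curvature in $t$ of the worker that receives it.

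In all constructions we take $L=1$, which amounts to dividing $F$ by $L$ and multiplying $\gamma$ by $L$. We use parameters
\begin{equation}\label{eq:param}
\mu<\mu'<\lambda<1,\qquad s:=1-\frac{\mu'}{\lambda},\qquad\nu:=\frac12\min\{\mu'-\mu,\,1-\lambda\}.
\end{equation}

\subsection{Switching off the curvature of a worker}
Let $h(t,z)=\phi(t)+\omega(z)$ on a product of open intervals, with $\phi$ and $\omega$ convex and $\omega$ of class $C^2$. All functions of $t$ below are $C^1$, and $C^2$ outside a closed countable set. Conditions on their second derivatives are understood outside that set. A \emph{bump} is a compactly supported $C^2$ function $\chi\colon\R\to[0,1]$. It is a bump \emph{at} $z$ if it equals $1$ near $z$.

\begin{lemma}[Switching]\label{lem:switch}
Let $\omega_1,\dots,\omega_M$ be $C^2$ functions with $|\omega_i''-\lambda\omega''|\le\nu\omega''$. For $\ell$ in a countable set, take bumps $\chi_\ell$ with disjoint supports, weights $\pi_{i,\ell}\in[0,1]$ with $\frac1M\sum_i\pi_{i,\ell}\le s$, and functions $\psi_\ell$ such that
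\begin{gather}
-(1-\lambda)\phi''\le\psi_\ell''\le\lambda\phi'',\qquad|\psi_\ell|\le\epsilon_\ell,\qquad(\psi_\ell')^2\le\epsilon_\ell\,\phi'',\label{eq:psi}\\
3\epsilon_\ell\|\chi_\ell''\|_\infty\le\nu^2\omega''\quad\text{on the support of }\chi_\ell.\label{eq:small}
\end{gather}
Define
\begin{equation}\label{eq:fi}
f_i(t,z)=\lambda\phi(t)+\omega_i(z)-\sum_\ell\pi_{i,\ell}\,\chi_\ell(z)\,\psi_\ell(t).
\end{equation}
Then $f_i$, $h-f_i$ and $f-\mu h$ are convex, and $f_i$ is differentiable.
\end{lemma}

\begin{proof}
Convexity passes to pointwise limits, so we may prove it for a finite sum. Let $G$ be one of the three functions, and consider a point near which it is $C^2$. If $z$ lies in no support, the Hessian of $G$ is diagonal and nonnegative. Otherwise $z$ lies in the support of exactly one $\chi_\ell$. Put $\kappa=\|\chi_\ell''\|_\infty$. Put $\chi=\pi_{i,\ell}\chi_\ell$ if $G$ is $f_i$ or $h-f_i$, and $\chi=\frac1M\sum_i\pi_{i,\ell}\chi_\ell\le s$ if $G=f-\mu h$.

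By \eqref{eq:psi}, $G_{tt}$ is at least $(1-\chi)\lambda\phi''$, $(1-\chi)(1-\lambda)\phi''$ and $(\mu'-\mu)\phi''$ in the three cases respectively. So in each case, using \eqref{eq:small},
\[
G_{tt}\ge(1-\chi)\nu\phi'',\qquad G_{zz}\ge\nu\omega''-\kappa\epsilon_\ell\ge2\kappa\epsilon_\ell/\nu .
\]
For all real $u$, we have $0\le1-\chi(z+u)\le1-\chi(z)-\chi'(z)u+\kappa u^2/2$. This gives Glaeser's inequality $(\chi')^2\le2\kappa(1-\chi)$ \cite{Gla}. Therefore
\[
G_{tz}^2=(\chi')^2(\psi_\ell')^2\le2\kappa(1-\chi)\epsilon_\ell\phi''\le G_{tt}G_{zz},
\]
and the Hessian is positive semidefinite.

Along a line on which $t$ is not constant, the derivative of $G$ is continuous and has a nonnegative derivative outside a countable set. So $G$ is convex along these lines, and along the others by continuity. Finally, for a finite or infinite sum, $f_i$ and $h-f_i$ are convex with a differentiable sum, so both are differentiable.
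\end{proof}

The last two conditions in \eqref{eq:psi} allow $\psi_\ell'$ to be large where $\phi''$ is much larger still. This happens near the boundary for the entropy, and nowhere for a quadratic kernel. In all our applications, the $f_i$ extend continuously to $\X$.

\subsection{Recording the past in one coordinate}
To treat many schedules with one problem, the value of $z$ must separate all the points that the algorithm could produce. A small generic perturbation achieves this.

\begin{lemma}[Separation]\label{lem:separate}
Let $c^0,\dots,c^P$ be pairwise distinct real arrays, indexed by $1\le i\le M$ and $0\le\ell\le P$, with $c^k_{i,\ell}=0$ for $\ell\ge k$. Let $\theta\in\R$ and $\nu'>0$. There are smooth, compactly supported functions $e_1,\dots,e_M$ with $|e_i'|\le\nu'$ such that the numbers
\[
\zeta^k=\sum_{i,\ell}c^k_{i,\ell}\big(\theta\zeta^\ell+e_i(\zeta^\ell)\big),\qquad 0\le k\le P,
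\]
defined recursively from $\zeta^0=0$, are pairwise distinct.
\end{lemma}

\begin{proof}
Choose an array $w$ outside finitely many hyperplanes, so that the numbers $u^k=\langle c^k,w\rangle$ are distinct. Take polynomials $Q_i$ with $Q_i(u^\ell)=w_{i,\ell}-\theta u^\ell$ for all $\ell$, and run the recursion with $e_i=\xi Q_i$ for a real $\xi$. Each $\zeta^k$ is a polynomial in $\xi$, equal to $0$ at $\xi=0$ and to $u^k$ at $\xi=1$. Hence the $\zeta^k$ are distinct and lie in $(-1,1)$ for all small $\xi>0$. It remains to multiply $\xi Q_i$ by a fixed smooth cutoff equal to $1$ on $[-1,1]$, and to take $\xi$ small.
\end{proof}

Define the \emph{history} of $x^k$ as the nested tuple
\[
\tau^0=\circ,\qquad\tau^k=\big(\tau^{b_1^k},\dots,\tau^{b_M^k}\big),
\]
where $\circ$ is a symbol. On a given problem, the history determines the iterate. Along one schedule the histories are distinct, since $S_k$ can be computed from $\tau^k$.

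Across schedules, the history does not determine who receives the iterate: swapping the last two answers leaves it unchanged. The next lemma bounds this ambiguity. Given $K$, let $\mathfrak S_r$ be the set of schedules in which no $r$ consecutive terms of $i_2,\dots,i_K$ are pairwise distinct.

\begin{lemma}[Possible receivers]\label{lem:receivers}
Let $r\ge2$. For each history $\tau$, there are at most $r-1$ workers $i$ such that $\tau^k=\tau$ and $i_k=i$ for some schedule of $\mathfrak S_r$ and some $2\le k\le K$.
\end{lemma}

\begin{proof}
Call $i$ \emph{fresh} in $\tau$ if no tuple nested strictly inside $\tau$ has the same $i$-th entry as $\tau$. This notion depends on $\tau$ only. Fix a schedule of $\mathfrak S_r$ and $2\le k\le K$. It suffices to show that $i_k$ is fresh in $\tau^k$, and that at most $r-1$ workers are.

The tuples nested strictly inside $\tau^k$ are among the $\tau^\ell$ with $1\le\ell<k$. Since histories are distinct, $\tau^\ell$ and $\tau^k$ have the same $i$-th entry exactly when $b_i^\ell=b_i^k$, that is, when $\ell\ge a_i^k$. As $a_{i_k}^k=k$, worker $i_k$ is fresh.

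Now take $\ell=\max_jb_j^k\ge1$. The tuple $\tau^\ell$ is an entry of $\tau^k$, so every fresh worker answers during $(\ell,k]$. No worker $j$ answers twice in this interval, for otherwise $b_j^k>\ell$. Hence $k-\ell\le r-1$.
\end{proof}

\section{Analysis of the algorithm on these problems}\label{sec:analysis}

\subsection{No uniform linear rate for the entropy}

\begin{theorem}[Entropy]\label{th:entropy}
Fix $\gamma\in(0,1/L]$, $K\ge2$, and a set $\mathfrak S$ of schedules such that either
\begin{enumerate}[a.]
\item $\mathfrak S$ consists of one arbitrary schedule, and $0<\mu<(1-\frac1M)L$; or
\item $\mathfrak S=\mathfrak S_r$ for some $r\ge2$, and $0<\mu<(1-\frac{r-1}{M})L$.
\end{enumerate}
Let $\bar S$ be the largest value of $S_K$ over $\mathfrak S$, and let $\alpha_1,\alpha_2\ge0$ satisfy $\alpha_1+\alpha_2<(1-\gamma\mu)^2$. There is a problem on $\R_+^2$, with the Boltzmann--Shannon entropy as kernel and $\delta_0>0$, such that
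\[
\delta_k\ge\alpha_1\delta_0\qquad\text{and}\qquad F(x^k)-F^\star\ge\alpha_2\,\frac{\delta_0}{\gamma\bar S}
\]
for every schedule of $\mathfrak S$ and every $1\le k\le K$. The function $g$ is the indicator of a half-plane. If $\alpha_2=0$, one can take $g=0$.
\end{theorem}

\begin{proof}
Set $r=2$ in case (a). Choose the parameters \eqref{eq:param} so that $s\ge(r-1)/M$ and so that $\rho:=1-\gamma\mu'$ satisfies $\rho^2>\alpha_1+\alpha_2$. Adding an affine function to $h$ changes neither $D_h$ nor the algorithm. We may thus take
\[
\phi(t)=t\log(t/\epsilon)-t+\epsilon,\qquad\omega(z)=z\log z-z,
\]
with $\epsilon>0$ to be chosen.

\emph{The coordinate $z$.} Let $\mathcal T$ be the finite set of histories $\tau^k$, $k\le K$, over all schedules of $\mathfrak S$. Order it so that each tuple comes after its entries. Apply Lemma~\ref{lem:separate} with $\theta=1-\gamma\lambda$, $\nu'=\gamma\nu$, and the arrays given by $c^\tau_{i,\tau'}=1/M$ if $\tau'$ is the $i$-th entry of $\tau$, and $0$ otherwise. We obtain functions $e_i$ and distinct numbers $z^\tau=\exp(\zeta^\tau)$. Define $\omega_i$ by
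\[
\omega_i'(z)=\lambda\log z-e_i(\log z)/\gamma ,
\]
so that $|\omega_i''-\lambda\omega''|\le\nu\omega''$. Let $z^\star>0$ be the minimizer of $\sum_i\omega_i$.

\emph{The functions.} Take bumps $\chi_\tau$ at the $z^\tau$, with disjoint supports in $(0,\infty)$. The histories $\tau^0$ and $\tau^1$ do not depend on the schedule; for them, let $\pi_{i,\tau}=s$ for all $i$. For any other $\tau\in\mathcal T$, let $\pi_{i,\tau}=1$ if $\tau^k=\tau$ and $i_k=i$ for some schedule of $\mathfrak S$ and some $k\le K$, and $\pi_{i,\tau}=0$ otherwise. At most $r-1$ of these $M$ weights equal $1$. In case (a) this holds because histories are distinct, and in case (b) by Lemma~\ref{lem:receivers}.

Let every $\psi_\tau$ equal $\lambda\phi$ on $[0,\epsilon]$ and $0$ beyond. Since $\log^2u\le u$ for $u\ge1$, condition \eqref{eq:psi} holds with $\epsilon_\tau=\epsilon$. Fix $\epsilon$ small enough for \eqref{eq:small}. Define $f_i$ as \eqref{eq:fi} minus $\sigma t$, with $\sigma\ge0$ to be chosen, and let $g$ be the indicator of $\{t\le\epsilon\}$.

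For $t\le\epsilon$, the value $F(t,z)$ is the sum of $\frac1M\sum_i\omega_i(z)$, of $-\sigma t$, and of a positive multiple of $\phi(t)$. Hence $x^\star=(\epsilon,z^\star)$ is the only minimizer, and
\begin{equation}\label{eq:gap}
F(t,z)-F^\star\ge\sigma(\epsilon-t).
\end{equation}
By Lemma~\ref{lem:switch}, both assumptions hold.

\emph{The iterates.} Start from $x^0=(\epsilon e^{-R},1)$, with $R>0$, and fix a schedule of $\mathfrak S$. The step \eqref{eq:algo} splits over the two coordinates. The bumps are constant near each $z^\tau$, so $\partial_zf_i(t,z^\tau)=\omega_i'(z^\tau)$. By induction, $z^k=z^{\tau^k}$ for $k\le K$.

Put $v^k=\log(\epsilon/t^k)\ge0$. If $b=b_i^k\ge2$, then $i_b=i$, so $\partial_tf_i(x^b)=-\sigma$. If $b\le1$, then $\partial_tf_i(x^b)=-\mu'v^b-\sigma$. Therefore
\[
v^k=\max\Big\{0,\ \frac1M\sum_{i=1}^M\tilde v^{\,b_i^k}-\gamma\sigma\Big\},\qquad\text{where }\tilde v^{\,b}=\begin{cases}\rho v^b&\text{if }b\le1,\\ v^b&\text{if }b\ge2.\end{cases}
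\]
We have $\tilde v^{\,0}=\rho R$ and $\tilde v^{\,1}\ge\rho^2R-\gamma\sigma$. By induction, $v^k\ge\tilde v^{\,k}\ge\rho^2R-\gamma\sigma S_k$ for all $k\le K$.

Pick $\alpha\in(\alpha_2,\rho^2-\alpha_1)$ and set $\sigma=\alpha R/(\gamma\bar S)$, so that $v^k\ge(\rho^2-\alpha)R$. Since $D_\phi(\epsilon,t^k)=\epsilon(v^k-1+e^{-v^k})$, and by \eqref{eq:gap}, we get as $R\to\infty$
\[
\delta_0=\epsilon R+O(1),\qquad\delta_k\ge(\rho^2-\alpha)\epsilon R-\epsilon,\qquad F(x^k)-F^\star\ge\frac{\alpha\epsilon R}{\gamma\bar S}\big(1-e^{-(\rho^2-\alpha)R}\big).
\]
Both claims hold for large $R$. If $\alpha_2=0$, take $\alpha=\sigma=0$ instead. Removing the constraint then changes neither $x^\star$ nor these iterates.
\end{proof}

In case (a), the bound on function values matches Proposition~\ref{prop:upper}(i) up to the factor $(1-\gamma\mu)^2$. This factor comes from $x^0$ and $x^1$, the two points that all workers receive.

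\subsection{Random answers}
Suppose now that the $i_k$ are independent and uniform. This is the case when the response times are independent exponential variables with the same mean. The probability that $r$ given answers come from different workers is
\[
p_r=\prod_{j=0}^{r-1}\Big(1-\frac jM\Big).
\]
Let $N_M(\xi)$ be the least $k$ such that $\E\,\delta_k\le\xi\delta_0$ for all problems with parameters $M,L,\mu$, whatever the kernel and the dimension.

\begin{theorem}[Random answers]\label{th:random}
Fix $q=\mu/L\in(0,1)$ and $\gamma\in(0,1/L]$, and let the $i_k$ be independent and uniform.
\begin{enumerate}[i.]
\item For any integer $r$ with $(1-q)M<r\le M$, every problem satisfies
\[
\E\,\delta_k\le8\cdot2^{-\eta(k-1)/6}\,\delta_0,\qquad\text{where }\eta=\frac{\gamma L\,(r-(1-q)M)}{M^2}\,p_r .
\]
\item Let $r=\lceil(1-q)M\rceil$. For any $K\ge1$ and $0\le\alpha<(1-\gamma\mu)^2$, there is a problem on $\R^2_+$, with the entropy as kernel, $g=0$ and $\delta_0>0$, such that
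\[
\mathbb P\big(\delta_k\ge\alpha\delta_0\text{ for all }k\le K\big)\ge1-Kp_r .
\]
\end{enumerate}
Consequently, for every fixed $0<\xi<(1-\gamma\mu)^2$,
\[
\lim_{M\to\infty}\frac1M\log N_M(\xi)=1-q+q\log q .
\]
\end{theorem}

\begin{proof}
For (i), set
\[
A_k=\frac1M\sum_i\Delta_i(x^\star,x^{a_i^k}),\qquad B_k=\frac1M\sum_i\Delta_i(x^\star,x^{b_i^k}),
\]
and denote their expectations by $\bar A_k$ and $\bar B_k$. By \eqref{eq:contraction}, $\Delta_{i_k}(x^\star,x^k)\le\delta_k\le B_k$. Since $i_k$ is uniform and independent of the past, for $k\ge2$,
\begin{equation}\label{eq:AB}
\bar B_k=\Big(1-\frac1M\Big)\bar B_{k-1}+\frac1M\bar A_{k-1},\qquad
\bar A_k=\Big(1-\frac1M\Big)\bar A_{k-1}+\frac1M\E\,\Delta_{i_k}(x^\star,x^k).
\end{equation}
It follows that $V_k:=\bar A_k+(1-\frac1M)\bar B_k$ satisfies
\begin{equation}\label{eq:V}
V_{k-1}-V_k=\frac1M\,\E\big[B_k-\Delta_{i_k}(x^\star,x^k)\big],
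\end{equation}
where the variable in brackets is nonnegative.

Let $k\ge r+1$, and let $\mathcal E$ be the event that $i_{k-r+1},\dots,i_k$ are distinct. Condition on $\mathcal E$, on the schedule up to $k-r$, and on the set $W$ of these $r$ workers. Then $b_i^k=a_i^{k-r}$ for $i\in W$, and $b_i^k=b_i^{k-r}$ otherwise. So $x^k$ and $B_k$ are determined, while $i_k$ is uniform on $W$. By \eqref{eq:quorum}, the conditional expectation of $\Delta_{i_k}(x^\star,x^k)$ is at most $(1-\gamma\mu_r)B_k$.

The event $\mathcal E$ is independent of the schedule up to $k-r$, and $W$ is a uniform set of size $r$ given both. Hence $\E[B_k\mathbf 1_{\mathcal E}]\ge p_r\frac rM\bar A_{k-r}$. Since $\eta=\gamma\mu_rrp_r/M^2$, equation \eqref{eq:V} yields
\[
V_{k-1}-V_k\ge\eta\,\bar A_{k-r}.
\]
Summing gives $\sum_{\ell\ge j}\bar A_\ell\le V_j/\eta$ for all $j\ge1$. The first identity in \eqref{eq:AB} gives $\sum_{\ell\ge j}\bar B_\ell\le M\bar B_j+\sum_{\ell\ge j}\bar A_\ell$. As $\eta\le1/M$, we obtain
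\[
\sum_{\ell\ge j}V_\ell\le(2/\eta+M)V_j\le3V_j/\eta .
\]
The sequence $(V_k)$ is non-increasing, so it is at least halved every $\lfloor6/\eta\rfloor$ steps. We conclude with $V_1\le2\delta_0$ and $\E\,\delta_k\le\bar B_k\le2V_k$.

Item (ii) is void if $r=1$. Otherwise we apply Theorem~\ref{th:entropy}(b) with $\alpha_1=\alpha$, $\alpha_2=0$ and horizon $\max\{K,2\}$, which is possible since $r-1<(1-q)M$. By a union bound, the schedule lies in $\mathfrak S_r$ with probability at least $1-Kp_r$.

Finally, let $r=\lceil(1-q)M\rceil$, so that $r+1\le M$ for large $M$. Item (ii) with $\alpha>\xi$ gives $N_M(\xi)\ge(1-\xi/\alpha)/p_r$. Item (i) with $r+1$ gives $N_M(\xi)=O(M^2/p_{r+1})$. Both $-\frac1M\log p_r$ and $-\frac1M\log p_{r+1}$ are Riemann sums converging to $-\int_0^{1-q}\log(1-u)\,du=1-q+q\log q$.
\end{proof}

For a condition number $L/\mu=2$, the limit is about $0.153$. It tends to $1$ as the condition number grows.

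\subsection{Other methods with fixed coefficients}
One may hope to repair the algorithm by weighting the gradients differently. For $g=0$, consider any method of the form
\begin{equation}\label{eq:linear}
\nabla h(x^k)=\nabla h(x^0)+\sum_{\ell<k}\ \sum_{i\in W_\ell}c^k_{i,\ell}\,\nabla f_i(x^\ell),\qquad k=0,\dots,K,
\end{equation}
where $W_\ell$ is the set of workers that evaluate $x^\ell$. The sets and the real coefficients may depend on $M$, $L$, $\mu$, $K$ and the whole schedule, but not on the problem. We complete the arrays $c^k$ by zeros and assume that they are pairwise distinct. Two equal arrays give the same point on every problem, and are to be counted as one point.

\begin{theorem}[Common points are necessary]\label{th:quorum}
Consider a method \eqref{eq:linear}, and let $N$ be the number of indices $\ell<K$ with $|W_\ell|\ge(1-\mu/L)M$. On $[-1,1]\times\R$, take the kernel
\[
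h(t,z)=\phi(t)+\tfrac12z^2,\qquad\phi(t)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t).
\]
Over the problems with this kernel and $g=0$, the supremum of $\delta_K/\delta_0$ is at least $\big(\frac{L-\mu}{L+\mu}\big)^N$.
\end{theorem}

\begin{proof}
Let $I$ be the set of these $N$ indices. Take $\mu'$ close to $\mu$ and $\lambda$ close to $1$, so that $|W_\ell|\le sM$ for all $\ell<K$ outside $I$. Apply Lemma~\ref{lem:separate} with $\theta=\lambda$ and $\nu'=\nu$, and define $\omega_i'(z)=\lambda z+\Lambda e_i(z/\Lambda)$ for some $\Lambda>0$.

Writing $v=\phi'(t)$, we have $t=\tanh v$, $\phi''(t)=\cosh^2v\ge v^2$ and $0\le\phi\le\log2$. So $\psi_\ell=\lambda\phi$ satisfies \eqref{eq:psi} with $\epsilon_\ell=1$. For $\Lambda$ large, there are bumps $\chi_\ell$ at the points $\Lambda\zeta^\ell$, $\ell<K$, that have disjoint supports and satisfy \eqref{eq:small}.

For $\ell\notin I$, let $\pi_{i,\ell}=1$ if $i\in W_\ell$, and $0$ otherwise. For $\ell\in I$, choose $\lambda_\ell\in\{\mu',\lambda\}$ and let $\pi_{i,\ell}=1-\lambda_\ell/\lambda$ for all $i$. By Lemma~\ref{lem:switch}, the functions \eqref{eq:fi} satisfy both assumptions. The minimizer is $(0,z^\star)$, where $z^\star$ minimizes $\sum_i\omega_i$.

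Start from $(\tanh R,0)$. By induction, $z^k=\Lambda\zeta^k$, and $v^k=\phi'(t^k)$ satisfies
\[
v^k=R+\sum_{\ell\in I,\,\ell<k}\ \sum_{i\in W_\ell}c^k_{i,\ell}\,\lambda_\ell v^\ell .
\]
Thus $v^K=R\,Q((\lambda_\ell)_{\ell\in I})$, where the polynomial $Q$ is affine in each variable and $Q(0)=1$. An affine function $u$ of one variable satisfies
\[
|u(0)|=\frac{|\lambda u(\mu')-\mu'u(\lambda)|}{\lambda-\mu'}\le\frac{\lambda+\mu'}{\lambda-\mu'}\max\{|u(\mu')|,|u(\lambda)|\}.
\]
Applying this to one variable at a time, we find a choice of the $\lambda_\ell$ with $|Q|\ge(\frac{\lambda-\mu'}{\lambda+\mu'})^N$. Since $D_\phi(0,t)=\log\cosh v$, we have $\delta_K/\delta_0\to|Q|$ as $R\to\infty$. It remains to let $\mu'\to\mu$ and $\lambda\to1$.
\end{proof}

Since $\frac{1-q}{1+q}\ge(1-q)^2$, such a method guarantees no more than $2N$ synchronous iterations with stepsize $1/L$ do, however many other gradients it computes.

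For example, the Bregman version of PIAG \cite{AFJ}, the asynchronous competitor in \cite{CIMR}, reads $\nabla h(x^k)=\nabla h(x^{k-1})-\frac{\gamma_k}{M}\sum_i\nabla f_i(x^{b_i^k})$. With positive stepsizes, its arrays have distinct sums, and $N\le2$ when $\mu<(1-1/M)L$. So no choice of stepsizes based on the delays gives it a uniform linear rate for $\delta_k$.

\subsection{The local rate is the one given by the Legendre exponent}
On a fixed problem with the entropy as kernel, Proposition~\ref{prop:upper}(iii) applies with $\beta=0$, because $x^\star$ is interior. The stagnation in Theorem~\ref{th:entropy} is therefore a transient phase, although an arbitrarily long one. For other kernels, it recurs forever.

Since $h$ is $C^1$ near $x^\star$, we always have $D_h(x^\star,x)=o(\|x-x^\star\|)$. The Legendre exponent at $x^\star$ is thus at most $1/2$, and the next result covers the interior of its range.

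\begin{theorem}[Local rate]\label{th:local}
Fix $\beta\in(0,1/2)$, $0<\mu<(1-1/M)L$, $\gamma\in(0,1/L]$, and a schedule in which every worker answers infinitely often. There is a problem on $\R^2$, with $g=0$ and a strongly convex kernel satisfying $D_h(x^\star,x)=O(\|x-x^\star\|^{2-2\beta})$ near $x^\star$, and there is $c>0$, such that
\[
\delta_k\ge c\,m(k)^{1-1/\beta}\qquad\text{and}\qquad F(x^k)-F^\star\ge c\,m(k)^{-1/\beta}
\]
for infinitely many $k$.
\end{theorem}

As in \cite{DTAB}, the kernel is close to a nonsmooth function. It has a sequence of rounded kinks, and each of them holds the iterates for a long time.

\begin{proof}
Choose the parameters \eqref{eq:param} with $s=1/M$, and let $\theta=1-\gamma\lambda\in(0,1)$.

\emph{The coordinate $z$.} Take $\omega(z)=z^2/2$ and $\omega_i=\lambda\omega$. Define positive numbers by $\zeta^0=1$ and $\zeta^k=\frac\theta M\sum_i\zeta^{b_i^k}$. For $k\ge2$ and $i=i_k$, we have $\zeta^{k-1}-\zeta^k=\frac\theta M(\zeta^{b_i^{k-1}}-\zeta^{a_i^{k-1}})$. By induction,
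\begin{equation}\label{eq:gaps}
\zeta^{k-1}-\zeta^k\ge(1-\theta)(\theta/M)^{k-1}>0\qquad\text{for all }k\ge1.
\end{equation}
Take bumps $\chi_k$ at the $\zeta^k$, $k\ge2$, with disjoint supports that avoid $\zeta^0$ and $\zeta^1$. Take $\epsilon_k>0$ satisfying \eqref{eq:small}. Let $\pi_{i,k}=1$ if $i=i_k$, and $0$ otherwise.

\emph{The kernel.} Given indices $2\le K_1<K_2<\cdots$, define $t_j$ and $\sigma_j$ by
\[
S_{K_j}=\frac{1-\lambda}{4}\,t_j^{-2\beta},\qquad\sigma_j=t_j^{1-2\beta}.
\]
Since $S_k\to\infty$, we can let the $K_j$ grow so fast that $t_1\le1$, $t_{j+1}\le t_j/2$ and $\sum_{l>j}\sigma_l\le t_j$. Choose widths $0<w_j\le t_j$ with $w_j\le2^{-j-1}\min_{2\le k\le K_j}\epsilon_k$. The intervals $J_j=(t_j,t_j+w_j)$ are disjoint. Define $\phi$ by $\phi(0)=0$ and
\[
\phi'(t)=t+\sum_{j\ge1}\sigma_j\min\Big\{1,\max\Big\{0,\frac{t-t_j}{w_j}\Big\}\Big\}.
\]
The function $\phi$ is $C^1$ and $1$-strongly convex, with $\phi'(t_j)\le2t_j$, and $\phi''=1+\sigma_j/w_j$ on $J_j$. For $0<t\le1$, we have $\phi'(t)\le3t^{1-2\beta}$, hence $D_\phi(0,t)\le3t^{2-2\beta}$. For $t\le0$, we have $D_\phi(0,t)=t^2/2$.

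\emph{The functions.} Let $\varrho_j$ be the $C^1$ function that vanishes for $t\le t_j$ and satisfies
\[
\varrho_j''=\lambda\phi''\ \text{ on }(t_j,\,t_j+(1-\lambda)w_j),\qquad\varrho_j''=-(1-\lambda)\phi''\ \text{ on the rest of }J_j,
\]
and $\varrho_j''=0$ beyond. Then $\varrho_j'$ vanishes outside $J_j$, and $0\le\varrho_j'\le w_j\phi''=w_j+\sigma_j\le2$ on $J_j$. Hence $0\le\varrho_j\le2w_j$ and $(\varrho_j')^2\le2w_j\phi''$. By the choice of the widths,
\[
\psi_k:=\sum_{j\,:\,K_j\ge k}\varrho_j
\]
satisfies \eqref{eq:psi}, and Lemma~\ref{lem:switch} applies to the functions \eqref{eq:fi}. They are differentiable and equal $\lambda h$ for $t\le0$, so $\nabla f(0)=0$ and $x^\star=0$.

\emph{The iterates.} Start from $x^0=(1,1)$. By induction, $z^k=\zeta^k$. Fix $j$, and let $H=(1-\lambda)\sigma_j$, so that $2t_jS_{K_j}=H/2$. We claim that, if $j$ is large,
\begin{equation}\label{eq:stuck}
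\phi'(t^k)\ge\phi'(t_j)+H-2t_jS_k\qquad\text{for }1\le k\le K_j .
\end{equation}
We argue by induction on $k$. By the definition of $S_k$, it suffices to show for each $i$, with $b=b_i^k$, that
\begin{equation}\label{eq:contribution}
\phi'(t^b)-\gamma\,\partial_tf_i(x^b)\ge\phi'(t_j)+H-2t_jS_b-2t_j .
\end{equation}
If $b\le1$, the left-hand side equals $\theta^{b+1}\phi'(1)\ge\theta^2$. This exceeds $\phi'(t_j)+H$ for large $j$.

If $b\ge2$, then $i=i_b$, and $\varrho_j$ is a term of $\psi_b$. On the interval $[t_j,t_j+(1-\lambda)w_j]$, we therefore have $\partial_tf_i(\cdot,z^b)=\lambda\phi'(t_j)\le2t_j$. On the same interval, $\phi'-\phi'(t_j)$ takes every value in $[0,H]$. Let $\hat t$ be the point where it equals $H-2t_jS_b$. Inequality \eqref{eq:contribution} holds with $\hat t$ in place of $t^b$. Now $t^b\ge\hat t$ by the induction hypothesis, and $\phi'-\gamma\,\partial_tf_i(\cdot,z^b)$ is non-decreasing because $h-\gamma f_i$ is convex. This proves \eqref{eq:contribution}, hence \eqref{eq:stuck}.

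For $k=K_j$, we get $\phi'(t^k)\ge\phi'(t_j)+H/2$, and in particular $t^k\ge t_j$. Therefore
\[
\delta_k\ge\int_0^{t^k}\big(\phi'(t^k)-\phi'(u)\big)\,du\ge\frac{t_jH}{2}=\frac{1-\lambda}{2}\,t_j^{2-2\beta},
\]
and $F(x^k)-F^\star\ge\mu t_j^2/2$ by \eqref{eq:growth}. Finally, \eqref{eq:clock} gives $t_j\ge\big(4M\,m(k)/(1-\lambda)\big)^{-1/(2\beta)}$.
\end{proof}

\section{An illustration}\label{sec:illustration}

We end with an instance in which the functions do not depend on the horizon and only the starting point varies. The kernel is the entropy, $g=0$, and the solution is $(1,1)$. Fix a schedule, a stepsize, and $\mu<1-1/M$; for example, two workers answer in turn and $\mu=1/4$.

Take $\phi(u)=\omega(u)=u\log u-u+1$ and $\omega_i=\lambda\omega$. Keep $\lambda$, $\theta$, $\zeta^k$ and $\pi_{i,k}$ from the proof of Theorem~\ref{th:local}. Place the bumps $\chi_k$, $k\ge2$, at the points $\exp(\zeta^k)$, with disjoint supports inside $(1,\exp(\zeta^1))$. By \eqref{eq:gaps}, we can do so with $\|\chi_k''\|_\infty$ growing at most geometrically. So \eqref{eq:small} holds with $\epsilon_k=e^{-Ck}$, for some $C\ge1$. Let
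\[
\psi_k(t)=\lambda\big(t\log(t/\epsilon_k)-t+\epsilon_k\big)\ \text{ for }t\le\epsilon_k,\qquad\psi_k(t)=0\ \text{ otherwise}.
\]
Lemma~\ref{lem:switch} applies. Near $(1,1)$, each $f_i$ equals $\lambda h$, so $x^\star=(1,1)$.

Start from $x^0=(e^{-R},e)$, so that $\delta_0=R+O(1)$. The synchronous method reaches any fixed accuracy in $O(\log R)$ iterations. For the asynchronous method, $z^k=\exp(\zeta^k)$, and the worker that receives $x^k$, $k\ge2$, computes
\[
\partial_tf_{i_k}(x^k)=\lambda\log\max\{t^k,\epsilon_k\}\ge-Ck .
\]
The contributions computed at $x^0$ and $x^1$ have first coordinates $-\theta R$ and $-\theta^2R$. By induction, $\log t^k\le-\theta^2R+Ck^2$. By \eqref{eq:growth}, it follows that
\[
F(x^k)-F^\star\ge\mu\,(1-2/e)\qquad\text{as long as }Ck^2\le\theta^2R-1 .
\]
The asynchronous method thus needs $\Omega(\sqrt R)$ iterations to reach an accuracy that the synchronous one reaches in $O(\log R)$.

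\section{Conclusions, perspectives}

The algorithm of \cite{CIMR} tolerates arbitrary delays as far as convergence is concerned. When only the average loss is relatively strongly convex, its rate can be lost even to the mildest delays. The obstruction is that the workers evaluate different points, and that a point reveals which workers may receive it. This limits how far the analysis can be sharpened. For $\mu<(1-1/M)L$, the two sublinear bounds of Proposition~\ref{prop:upper} have the right order, and random answers give a linear rate that is exponentially small in $M$.

Our problems are designed for the purpose. They depend on the stepsize, they assume exact arithmetic, and those built on an entropy start very close to the boundary. We do not know whether a similar slowdown occurs for structured losses such as Kullback--Leibler regression. It would also be useful to characterize the kernels for which the linear rate survives, and to know whether Theorem~\ref{th:quorum} extends to coefficients that adapt to the observed gradients.

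\end{document}
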